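# On the Stability of Fisher-Consistent Loss Functions: A Characterization and Sharp Rates for Probability Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Neykov, Liu and Cai (2016) gave a sufficient condition under which the exact minimizer of a possibly non-convex multiclass risk determines the conditional class probabilities. Learning algorithms only return approximate minimizers, and we determine when these suffice. For a fixed number $n$ of classes, and a family of losses containing theirs, we give a necessary and sufficient condition that does not presuppose the existence of a minimizer. For a family containing their logistic and LogLog losses, we replace their identity by an inequality that is optimal up to constants in the accuracy, in $n$, and in the smallest class probability. We then drop smoothness and monotonicity and let $n$ grow. Excess risk $o(1/n)$ is the most that any loss bounded from below can tolerate. Apart from a proviso on losses of linear growth, we characterize the continuous losses that tolerate it by a condition on the convex envelope. The logistic loss qualifies, whereas the LogLog loss needs excess risk $o(1/(n^2\log n))$.

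**Keywords:** Fisher Consistency, Multiclass Classification, Non-Convex Losses, Probability Estimation, Convex Envelope

## 1. Introduction

Consider predicting an outcome $C\in\{1,\dots,n\}$ from a vector $\mathbf X$. Many procedures, including multiclass boosting (Zhu et al., 2009), fit scores $\mathbf f=(f_1,\dots,f_n)$ by minimizing $\mathbb E[\phi\{f_C(\mathbf X)\}]$ under an identifiability constraint. Conditionally on $\mathbf X$, with $w_j=\mathbb P(C=j\mid\mathbf X)$, the problem is

$$\min_{\mathbf F}\ \sum_{j=1}^n w_j\phi(F_j)\quad\text{subject to}\quad\prod_{j=1}^n g(F_j)=1. \tag{1}$$

Here $g$ is an increasing homeomorphism of $\mathbb R$ onto $(0,\infty)$ with $g(0)=1$. The choice $g=\exp$ gives the sum-to-zero constraint. The loss is Fisher consistent if a solution of (1) identifies the most probable class.

Zou et al. (2008) proved Fisher consistency for smooth convex losses. Zhang and Liu (2014) obtained consistency and a probability formula for losses with a negative derivative, in an equivalent angle-based parametrization. Neykov, Liu and Cai (2016), henceforth NLC, studied continuous losses satisfying

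$$\phi(x)-\phi(x')\ge\{g(x)-g(x')\}k(x')\quad\text{for all }x\text{ and all }x'\text{ with }k(x')\le0, \tag{2}$$

where $k$ is continuous and strictly increasing with $k(0)<0\le\sup k$. This permits non-convex losses such as the LogLog loss $\log\log(e^{-x}+e)$. Their main result, Theorem 2.1 of their paper, states that if all $w_j>0$ and (1) has a minimizer $\widehat{\mathbf F}$, then

$$H_\phi(\widehat F_j)\,w_j=\mathcal C<0\quad\text{for all }j,\qquad H_\phi=gk. \tag{3}$$

Identity (3) recovers $\mathbf w$ from an exact minimizer. It gives no information about nearly optimal scores, and it requires a smooth loss.

Guarantees for nearly optimal scores belong to the theory of calibration (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007). For $n\ge3$, losses of the form (1) need not be calibrated on the closed simplex (Tewari and Bartlett, 2007, Example 4), so such guarantees must involve the smallest probability. Zhang and Liu (2013) study the excess risk for a convex family. Ávila Pires and Szepesvári (2016) derive calibration functions for many multiclass losses, but note that their analysis does not cover those of Zou, Zhu and Hastie. Wang and Scott (2023, 2024) give sufficient conditions for calibration of other families. Bao and Takatsu (2025) bound the probability error of a proper loss, for fixed $n$, by the modulus of convexity of its negative Bayes risk. We know of no earlier result that gives the sharp stability of (3) for a non-convex loss, or that identifies the losses for which (3) is stable when classes are many.

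We strengthen the NLC theorem in three ways.

1. For each $n$, we give a necessary and sufficient condition for (3) to hold in the limit along all minimizing sequences (Theorem 2.1). This applies to every loss satisfying (2).
2. For a family containing the logistic loss, the LogLog loss and some bounded losses, we prove a quantitative form of (3) at every score vector. No other recovery rule does better by more than a constant factor (Theorem 2.2).
3. As $n\to\infty$, we replace (2) by necessary and sufficient conditions on a continuous loss, one for classification and one for probability recovery (Theorem 3.1). The role of $H_\phi$ is taken by the derivative of the convex envelope.

Section 2 treats a fixed number of classes, Section 3 treats many classes, and Section 4 is a discussion. Proofs are in Appendix A.

## 2. Stable Fisher Consistency for a fixed number of classes

Put $u_j=\log g(F_j)$ and $\psi(u)=\phi\{g^{-1}(e^u)\}$. Problem (1) becomes the minimization of

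$$R_{\mathbf w}(\mathbf u)=\sum_jw_j\psi(u_j)\quad\text{subject to}\quad\sum_ju_j=0.$$

Score vectors are understood to satisfy this constraint. The excess risk is $\Delta_{\mathbf w}(\mathbf u)=R_{\mathbf w}(\mathbf u)-\inf R_{\mathbf w}$.

We call a continuous $\psi$ *regular* if there is $\beta\in(0,\infty]$ such that:

- $\psi$ is continuously differentiable on $(-\infty,\beta)$, with $a:=-\psi'>0$;
- if $\beta<\infty$, then $a(u)\to0$ as $u\uparrow\beta$, and $\psi\ge\psi(\beta)$ everywhere.

By Lemma A.1 of NLC and its proof, (2) implies that $\psi$ is regular, with $a(u_j)=-H_\phi(F_j)$. When all $u_j<\beta$, the probability estimate suggested by (3) is

$$p_j(\mathbf u)=\frac{a(u_j)^{-1}}{\sum_la(u_l)^{-1}}. \tag{4}$$

We measure its error in Hilbert's projective metric,

$$d(\mathbf w,\mathbf p)=\log\max_{i,j}\frac{w_ip_j}{w_jp_i}.$$

Every ratio $p_j/w_j$ lies in $[e^{-d},e^d]$, and (3) says exactly that $d(\mathbf w,\mathbf p(\mathbf u))=0$.

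### 2.1 A Necessary and Sufficient Condition

Let $U=\lim_{u\to-\infty}\psi(u)$, which may be infinite. Consider the condition

$$\begin{aligned}
&\inf_{t\ge0}\ \frac{\psi(t)-\inf\psi}{U-\psi(-(n-1)t)}=0 &&\text{if }\inf\psi>-\infty,\\
&\lim_{t\to\infty}\frac{\psi((n-1)t)}{\psi(-t)}=0 &&\text{if }\inf\psi=-\infty.
\end{aligned} \tag{5}$$

The first ratio is read as $0$ when $U=\infty$.

**Theorem 2.1** *Let $\psi$ be regular and $n\ge2$. For $\mathbf w>0$, every minimizer satisfies $\mathbf p(\mathbf u)=\mathbf w$. Moreover, the following are equivalent:*

*i. Condition (5) holds.*

*ii. A minimizer exists for every $\mathbf w>0$.*

*iii. For every $\mathbf w>0$, we have $\mathbf p(\mathbf u^{(k)})\to\mathbf w$ along every minimizing sequence.*

*iv. Statement iii holds with some map in place of $\mathbf p$.*

*Under (5), every minimizing sequence eventually satisfies $\operatorname{argmax}_ju^{(k)}_j\subseteq\operatorname{argmax}_jw_j$. If (5) fails, $n\ge3$ and $\psi$ is bounded from below, then no classification rule has this property for all $\mathbf w>0$.*

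The first assertion is the Lagrange condition behind (3) and the formula of Zhang and Liu (2014). The contribution is the equivalence. It also turns the sufficient condition for existence in Theorem 2.3 of NLC into an exact one.

**Example 2.1** The bounded loss $\psi(u)=(1+e^u)^{-r}$, $r>0$, satisfies (2) with $g=\exp$ and $k(u)=-r(1+e^u)^{-r-1}$. The existence theorem of NLC does not apply to it. As $t\to\infty$, we have $\psi(t)\sim e^{-rt}$ and $1-\psi(-t)\sim re^{-t}$, so (5) holds exactly when $n<r+1$. In particular, the Savage loss of Masnadi-Shirazi and Vasconcelos (2008), which is the case $r=2$ up to scale, satisfies (5) only for two classes.

### 2.2 The Sharp Rate

In this subsection, the constants in $\lesssim$ and $\asymp$ depend on $\psi$ only. Assume that $\psi$ is regular with $\beta=\infty$ and $\inf\psi=0$, and that $\log a$ is Lipschitz. Assume also that for some $b>0$ and $\gamma\ge0$,

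$$a(u)\asymp e^{-bu}\quad(u\ge0),\qquad a(u)\asymp(1+|u|)^{-\gamma}\quad(u\le0). \tag{6}$$

With $g=\exp$, the logistic loss has $\gamma=0$ and the LogLog loss has $\gamma=1$. Losses with $\gamma>1$ are bounded. Let $\mathcal W_n(m)$ be the set of probability vectors with all $w_j\ge m$, and put

$$\kappa(n,m)=\frac{m}{\{n\log(1/m)\}^{\gamma}}.$$

**Theorem 2.2** *Under these assumptions, let $n\ge3$ and $0<m\le1/(5n)$.*

*i. For every $\mathbf w\in\mathcal W_n(m)$ and every $\mathbf u$,*

$$\Delta_{\mathbf w}(\mathbf u)\gtrsim\kappa(n,m)\,\min\{d(\mathbf w,\mathbf p(\mathbf u))^2,1\}. \tag{7}$$

*ii. For every $\varepsilon\in(0,1/4]$ there are $\mathbf u$ and $\mathbf w,\mathbf w'\in\mathcal W_n(m)$ such that*

$$d(\mathbf w,\mathbf w')\ge2\varepsilon,\qquad\Delta_{\mathbf w}(\mathbf u)+\Delta_{\mathbf w'}(\mathbf u)\lesssim\kappa(n,m)\,\varepsilon^2.$$

*iii. There are $\mathbf u$ and $\mathbf w,\mathbf w'\in\mathcal W_n(m)$ with $\Delta_{\mathbf w}(\mathbf u)+\Delta_{\mathbf w'}(\mathbf u)\lesssim\kappa(n,m)$, such that every class has excess 0/1 risk at least $1/5$ under $\mathbf w$ or under $\mathbf w'$.*

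By part ii, no replacement for (4) improves (7) by more than a constant factor. By part iii, the factor $\kappa$ is needed even for classification. When $m\asymp1/n$, we get $\kappa\asymp1/n$ for the logistic loss and $\kappa\asymp1/(n^2\log n)$ for the LogLog loss.

**Remark 2.1** On $u\le0$, the proof of (7) uses only the lower bound in (6). Hence (7) also holds for the exponential loss, with $\gamma=0$.

### 2.3 A Bound for the Weighted Loss

A weighted loss of the type in Proposition 2.4 of NLC removes every assumption on the distribution. For $0<\eta\le1/5$, use the weights of label smoothing (Szegedy et al., 2016):

$$\mathbb L^\eta(\mathbf f)=\mathbb E\Big[(1-\eta)\phi\{f_C(\mathbf X)\}+\frac\eta n\sum_j\phi\{f_j(\mathbf X)\}\Big].$$

Compute $\mathbf p$ from $\mathbf f(\mathbf X)$ by (4), and set $\widehat w_j=(p_j-\eta/n)/(1-\eta)$.

**Corollary 2.3** *Under the assumptions of Theorem 2.2, for every distribution and every measurable $\mathbf f$ obeying the constraint in (1),*

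$$\mathbb E\|\widehat{\mathbf w}-\mathbf w\|_1\lesssim\left\{\frac{\mathbb L^\eta(\mathbf f)-\inf\mathbb L^\eta}{\kappa(n,\eta/n)}\right\}^{1/2}.$$

*The same bound holds for the excess misclassification rate of $\operatorname{argmax}_j\widehat w_j$.*

## 3. Fisher Consistency for continuous losses with many classes

Now let $\psi$ be any continuous function that is bounded from below. After subtracting a constant, and replacing $u$ by $-u$ if necessary, we may assume that

$$\inf\psi=\inf_{u\ge0}\psi(u)=0.$$

Let $\bar\psi$ be the convex envelope of $\psi$, that is, its greatest convex minorant. A *contact point* is a point at which $\psi=\bar\psi$.

Call a sequence of pairs $(\mathbf w,\mathbf u)$, indexed by an infinite set of values of $n$, *admissible* if

$$\inf_n\,n\min_jw_j>0\qquad\text{and}\qquad n\,\Delta_{\mathbf w}(\mathbf u)\to0.$$

There is no upper bound on the $w_j$, so a few classes may carry most of the probability. The smoothed probabilities of Section 2.3 always satisfy the first requirement when $\eta$ is fixed.

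**Definition 3.1** *The loss is* many-class Fisher consistent *if there are rules $c_n$ such that $w_{c_n(\mathbf u)}/\max_jw_j\to1$ along every admissible sequence. It is* many-class recovering *if there are maps $\mathbf q_n$ such that $d(\mathbf w,\mathbf q_n(\mathbf u))\to0$ along every admissible sequence.*

Allowing arbitrary rules follows the relaxed Fisher consistency of NLC. The tolerance $o(1/n)$ cannot be enlarged: with $O(1/n)$ in its place, no loss has either property (Remark A.1).

Let $\ell=\liminf_{u\to-\infty}\psi(u)/|u|$. We need extra hypotheses only in the *borderline case*, in which $\bar\psi>0$ and $0<\ell<\infty$. They are:

**(R1)** $\psi$ is differentiable or has a negative contact point.

**(R2)** $\psi(u)/|u|\to\ell$ as $u\to-\infty$.

In the borderline case, convex losses satisfy both, and losses obeying (2) satisfy (R1).

**Theorem 3.1** *Let $\psi$ be continuous and normalized as above. In the borderline case, assume (R1), and for part ii also (R2).*

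*i. The loss is many-class Fisher consistent if and only if $\bar\psi$ has a negative two-sided derivative at every $u\ge0$, and $\log(-\bar\psi')$ is uniformly continuous on $[0,\infty)$. In that case one may take any $c_n(\mathbf u)\in\operatorname{argmax}_ju_j$.*

*ii. The loss is many-class recovering if and only if the condition in i holds and $\bar\psi$ is differentiable on all of $\mathbb R$. In that case one may use (4) with $a=-\bar\psi'$. Equivalently, along every admissible sequence,*

$$\max_{i,j}\ \frac{w_i\,\bar\psi'(u_i)}{w_j\,\bar\psi'(u_j)}\to1. \tag{8}$$

Statement (8) extends (3) to approximate minimizers of losses that need not be smooth or monotone.

That a large separable problem behaves like its convexification is the Shapley–Folkman principle (Starr, 1969; Aubin and Ekeland, 1976; Udell and Boyd, 2016). The resulting bounds lose the non-convexity of one summand. Here that is at best of order $1/n$, which is too large, and the exceptional summand could belong to the most probable class. Our main step, Lemma A.1, shows that a differentiable envelope lets the other classes compensate a bounded change in any one score at a linear price, up to an error $o(1/n)$.

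**Example 3.1** The exponential and logistic losses have both properties. So does

$$\psi(u)=e^{-u}(2+\sin3u),$$

which has infinitely many local minima and is increasing at $0$. Indeed, its envelope is positive and differentiable, and $u+\log\{-\bar\psi'(u)\}$ is periodic.

If a convex loss has both properties and is affine on a bounded interval, we may add to it any non-negative continuous function supported on that interval. The envelope does not change, so both properties persist.

The hinge, squared hinge and LogLog losses have neither property. Nor does any bounded loss.

**Remark 3.1** Hypothesis (R1) cannot be dropped. Let $\psi(u)=e^{-u}$ for $u\ge0$, and $\psi(u)=1-u+\min(|u|,1)$ for $u<0$. The envelope equals $1-u$ on $u<0$ and $e^{-u}$ on $u\ge0$, so it meets both conditions of the theorem.

Take weights $\mathbf W=(2,1,\dots,1)$, and let $N=\sum_ju_j^-=\sum_ju_j^+$. In $\sum_j[W_j\{\psi(u_j)-1\}+u_j]$, the negative scores contribute at least $\min(N,1)$, and the others at least $-\min(N,1)$. So $\mathbf u=0$ is a minimizer, whichever class has the doubled weight.

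## 4. Discussion

The NLC theorem treats convex and non-convex losses alike, but their stability differs. Flattening the left tail, which is done to gain robustness to outliers, costs a factor of order $\{n\log(1/m)\}^\gamma$ in the tolerable excess risk. For the losses of Example 2.1, it limits the number of classes that can be handled at all. Non-convexity that leaves a suitably smooth envelope, by contrast, is harmless when classes are many.

Two cases remain open. Theorem 3.1 is asymptotic in $n$, and does not decide the consistency of a non-smooth loss for a given $n$. It also leaves out borderline losses that violate (R1) or, for probability recovery, (R2). Remark 3.1 shows that without (R1) the envelope alone cannot decide the question.

## Appendix A. Proofs

**Proof of Theorem 2.1.** Let $\mathbf u$ be a minimizer. Some $u_i$ is at most $0$, hence less than $\beta$.

Suppose some $u_j>\beta$. Truncate all scores at $\beta$, and then move towards $(\beta,\dots,\beta)$ until the sum is zero again. This strictly lowers the risk. If instead some $u_j=\beta$, a small transfer from $u_j$ to $u_i$ lowers the risk, since $a(\beta-)=0<a(u_i)$.

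So all $u_j<\beta$, and the first-order condition says that $w_ja(u_j)$ is constant. This is $\mathbf p(\mathbf u)=\mathbf w$. As in Proposition 2.2 of NLC, exchanging two scores shows that $w_i>w_j$ implies $u_i\ge u_j$, and the first-order condition excludes equality.

*Suppose that (5) holds.* Let $m=\min_jw_j$. We show that minimizing sequences are bounded.

If $\psi$ is bounded from below, normalize $\inf\psi=0$. Along any sequence with $\|\mathbf u\|\to\infty$ we have $\min_ju_j\to-\infty$, so $\liminf R_{\mathbf w}\ge mU$. On the other hand, give the least probable class the score $-(n-1)t$, and all other classes the score $t$. By (5), a suitable $t$ gives

$$\inf R_{\mathbf w}\le\psi(t)+m\psi(-(n-1)t)<mU.$$

If $\inf\psi=-\infty$, we argue as in Theorem 2.3 of NLC. Condition (5) forces $\psi(-t)\to\infty$. For large $t=-\min_ju_j$,

$$R_{\mathbf w}(\mathbf u)\ge m\psi(-t)+\psi((n-1)t)\to\infty.$$

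In both cases minimizing sequences are bounded, and their limit points are minimizers. This proves ii, iii, iv and the claim about the argmax.

*Suppose that (5) fails and $\inf\psi=0$.* Then $\beta=\infty$ and $U<\infty$. There is $\theta>0$ such that

$$\psi(t)\ge\theta\{U-\psi(-(n-1)t)\}\quad\text{for all real }t,$$

where for $t<0$ we use $\psi(t)\ge\psi(0)>0$. Take any $\mathbf w>0$ with $w_n<\theta\min_{j<n}w_j$. Given $\mathbf u$, put $t=\min_{j<n}u_j$. Then $u_n\le-(n-1)t$, and so

$$R_{\mathbf w}(\mathbf u)\ge\psi(t)\min_{j<n}w_j+w_n\psi(-(n-1)t)>w_nU.$$

The risk of $(t,\dots,t,-(n-1)t)$ tends to $w_nU$ as $t\to\infty$. So there is no minimizer, and one sequence is minimizing for an open set of vectors $\mathbf w$. This rules out ii, iii and iv. For $n\ge3$, that open set contains vectors with different Bayes classes.

*Suppose that (5) fails and $\inf\psi=-\infty$.* For some $\theta>0$, we have $\psi((n-1)t)\le-\theta|\psi(-t)|$ along a sequence $t\to\infty$. Along this sequence, the risk of $((n-1)t,-t,\dots,-t)$ tends to $-\infty$ whenever $1-w_1<\theta w_1/2$. Again ii, iii and iv fail. ∎

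**Proof of Theorem 2.2.** Write $\kappa=\kappa(n,m)$.

*Part i.* Let $L$ be a Lipschitz constant of $\log a$. Put $B_j=w_ja(u_j)$, and let $i$ and $j$ index the largest and the smallest of these numbers. Then $d=d(\mathbf w,\mathbf p(\mathbf u))=\log(B_i/B_j)$.

Transfer $h=d/(2L)$ from $u_j$ to $u_i$. Integrating $e^{-L|r|}\le a(u+r)/a(u)\le e^{L|r|}$ gives

$$\Delta_{\mathbf w}(\mathbf u)\ge\frac{B_i(1-e^{-Lh})-B_j(e^{Lh}-1)}L=\frac{B_i}L(1-e^{-d/2})^2. \tag{9}$$

Let $s=-\min_lu_l$ and $T=A\log(1/m)$, where $A\ge1$ will depend on $\psi$ only. If $s\le2nT$, then $B_i\ge ma(-s)\gtrsim\kappa$, and (9) gives (7).

If $s>2nT$, truncate all scores at $T$. This costs at most $\psi(T)\le c_1e^{-bT}$ and frees a total of at least $s-nT$. Add the freed amount to the lowest score, which then becomes at least $-nT$. The gain is at least

$$m\int_{nT}^{2nT}a(-y)\,dy\ \ge\ c_2m(nT)^{-\gamma}\ \ge\ c_2e^{-(1+\gamma)T/A}T^{-\gamma},$$

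where we used $n\le1/m$. The constants $c_1,c_2$ do not depend on $A$. Since $T\ge A$, a large fixed $A$ makes the cost at most half of the last expression. Hence $\Delta_{\mathbf w}(\mathbf u)\gtrsim\kappa$, which proves (7).

*Parts ii and iii.* For $\tau_1,\tau_2\in[1,2]$, consider the weights

$$\mathbf W(\tau_1,\tau_2)=(\tau_1,\tau_2,1/n,\dots,1/n,5m).$$

Their sum lies in $[2,5]$, so after normalization they belong to $\mathcal W_n(m)$. Minimizers exist by Theorem 2.1, because (6) implies (5). Let $\mathbf u$ be a minimizer for $\mathbf W(1,1)$, with risk $V\lesssim1$. By an exchange we may assume that $u_n=-s$ is its lowest score. We claim that

$$\psi(u_1)+\psi(u_2)\lesssim\kappa. \tag{10}$$

The first-order condition gives

$$a(u_1)=a(u_2)=5ma(-s)\lesssim m(1+s)^{-\gamma}. \tag{11}$$

If $\gamma=0$, then $\psi(u_j)\lesssim a(u_j)$ for $j=1,2$. For $u_j\ge0$ this follows from (6), and for $u_j<0$ it follows from $\psi(u_j)\le V\lesssim1$. So (11) gives (10).

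Now let $\gamma>0$. We may assume that $m$ is below a small constant, since otherwise $\kappa\gtrsim1$ and (10) is immediate. Put $Q=n\log(1/m)$ and $\sigma=\min(\gamma,1/2)$. For $y\ge0$ we have $\psi(-y)\asymp G(y)$, where $G(y)$ is $(1+y)^{1-\gamma}$, $\log(e^2+y)$ or $1$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. In each case $G(y)/y^{1-\sigma}$ is non-increasing.

Testing $(t,\dots,t,-(n-1)t)$ with $t=b^{-1}\log(1/m)$ gives

$$V\lesssim mG(Q)\lesssim mQ^{1-\sigma}\lesssim m^{\sigma/2}.$$

For small $m$ this forces $u_1,u_2\ge0$. It also forces $\psi(u_j)\lesssim m^{\sigma/2}$, and hence $u_j\gtrsim\log(1/m)$, for at least half of the indices $j<n$. Therefore $\sum_ju_j^-\gtrsim Q$. Since $G(y)/y$ decreases,

$$Q\,\frac{G(s)}s\lesssim\sum_{u_j<0}G(|u_j|)\lesssim\frac Vm\lesssim G(Q).$$

If $s<Q$, this yields $Q/s\lesssim(Q/s)^{1-\sigma}$. So in all cases $s\gtrsim Q$. Now (10) follows from (11), because $\psi\asymp a$ on $[0,\infty)$.

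Increasing a weight cannot lower the minimal risk. By (10), $\mathbf u$ therefore has excess risk $\lesssim\kappa$ under both $\mathbf W(2,1)$ and $\mathbf W(1,2)$. This proves iii.

For ii we bound a midpoint Jensen gap, the quantity used by Bao and Takatsu (2025). Let $v(\tau)$ be the minimal risk for $\mathbf W(\tau,1)$. This function is concave on $[1,2]$, with slopes in $[0,\psi(u_1)]$. Put $k=\lfloor1/(2\varepsilon)\rfloor\ge2$ and $t_i=1+i/k$. The numbers

$$2v(t_i)-v(t_{i-1})-v(t_{i+1}),\qquad1\le i<k,$$

sum to at most $\psi(u_1)/k$. So one of them is $\lesssim\kappa\varepsilon^2$. That number equals the sum of the excess risks, at $t_{i-1}$ and $t_{i+1}$, of a minimizer for $t_i$. The two corresponding probability vectors are at distance $\log(t_{i+1}/t_{i-1})\ge1/k\ge2\varepsilon$. ∎

**Proof of Corollary 2.3.** The conditional risk is $R_{\mathbf w^\eta}$, where $w_j^\eta=(1-\eta)w_j+\eta/n$. Choosing near-minimizers from a countable dense set of score vectors shows that

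$$\mathbb L^\eta(\mathbf f)-\inf\mathbb L^\eta=\mathbb E\,\Delta_{\mathbf w^\eta}(\mathbf u).$$

Also $\|\mathbf p-\mathbf w^\eta\|_1\le\min(e^d-1,2)\le2\min(d,1)$, where $d=d(\mathbf w^\eta,\mathbf p)$. Now apply (7) and Jensen's inequality. Finally, the conditional excess 0/1 risk of $\operatorname{argmax}_j\widehat w_j$ is at most $\|\widehat{\mathbf w}-\mathbf w\|_1$. ∎

### Preliminaries for Theorem 3.1

From now on, $-a_-$ and $-a_+$ denote the left and right derivatives of $\bar\psi$. We write $a$ for their common value where $a_-=a_+$. We use four elementary facts.

**(F1)** For each $s$ and $\varepsilon>0$ there are $r_1,\dots,r_k$ with sum zero and $k^{-1}\sum_i\psi(s+r_i)<\bar\psi(s)+\varepsilon$.

Indeed, $\bar\psi(s)$ is the infimum of the mean of $\psi$ over two-point distributions with mean $s$. By continuity, their probabilities may be taken rational.

**(F2)** The envelope is affine near every non-contact point.

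Otherwise, replacing it by a short chord would give a larger convex minorant. It follows that the finite endpoints of the set of minimizers of $\bar\psi(u)+\alpha u$ are contact points. It also follows that $\bar\psi$ is differentiable whenever $\psi$ is, since at a contact point every subgradient must equal $\psi'$.

**(F3)** Either $\bar\psi$ has a zero in $[0,\infty)$, or it is positive and strictly decreases to $0$. In the second case, $a_\pm(u)\to\ell>0$ as $u\to-\infty$.

The dichotomy follows from convexity and our normalization. For the limit, note that $\bar\psi\le\psi$, and that $\psi(u)+\ell'u$ is bounded from below for $0\le\ell'<\ell$. If $\ell=\infty$, then (F2) gives a negative contact point. So, under the hypotheses of the theorem, (R1) holds whenever $\bar\psi>0$.

**(F4)** If $y<0<z$, there are arbitrarily large positive integers $k,l$ with $|kz+ly|$ arbitrarily small.

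This is Dirichlet's approximation theorem.

We work with weights $\mathbf W$ proportional to $\mathbf w$, and write $S(\mathbf u)=\sum_jW_j\psi(u_j)$. Suppose that the $W_j$ are bounded away from zero and $\sum_jW_j=O(n)$. Then admissibility means that $\delta_n:=S(\mathbf u)-\inf S\to0$. Every admissible sequence has this form, with $W_j=nw_j$.

**Lemma A.1** *Suppose that $\bar\psi>0$, that $\bar\psi$ is differentiable at every $u\ge0$, and that (R1) holds. Along an admissible sequence, $\sum_j|u_j|\le Mn$ for some constant $M$, and $\max_ju_j=o(n)$. Along a subsequence there are $W^*>0$ and $s^*\ge0$ with the following properties, where $\lambda=W^*a(s^*)$.*

*i. Each neighborhood of $(W^*,s^*)$ eventually contains $(W_j,u_j)$ for a fraction of the classes that is bounded away from zero.*

*ii. For each $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$ and all $|h|\le cn$. Leaving any two prescribed classes untouched, one can change the sum of the scores by $-h$ while increasing $S$ by at most $\lambda h+\varepsilon(1+|h|)$.*

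**Proof.** By rescaling, we may assume $\sum_jW_j=n$ and $W_j\ge\eta>0$.

*Step 1: bounds on the scores.* We have $\psi(u)\ge a(0)u^-$ and $S(\mathbf u)\le n\psi(0)+\delta_n$. Hence $\sum_j|u_j|=2\sum_ju_j^-\le Mn$. With $B_0=4M$, the set

$$J=\{j:W_j\le4,\ |u_j|\le B_0\}$$

has at least $n/2$ elements.

Since $\liminf_{u\to\infty}\psi(u)=0$, we can fix $Z\ge2B_0$ with $\psi(Z)\le\bar\psi(B_0)/2$. Moving a class of $J$ to $Z$ raises its score by an amount in $[B_0,Z+B_0]$. It lowers $S$ by at least $\eta\bar\psi(B_0)/2$.

For $T>B_0$, let $A_T=\sum_j(u_j-T)^+\le Mn$. Truncate the scores at $T$, at a cost of at most $n\psi(T)$. Restore the sum by moving classes of $J$ to $Z$ one at a time, the last one only part of the way. There are enough classes because $|J|B_0\ge2Mn$, and the partial move costs $O(1)$. Near-optimality gives

$$\frac{\eta\bar\psi(B_0)}2\Big(\frac{A_T}{Z+B_0}-1\Big)\le n\psi(T)+O(1).$$

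Thus $\limsup A_T/n\le K\psi(T)$, with $K$ independent of $T$. Since $\psi(T)$ can be arbitrarily small, $\max_ju_j=o(n)$.

*Step 2: choice of $(W^*,s^*)$.* The empirical distributions of the pairs $(W_j,u_j)$ are tight. Pass to a subsequence along which they converge weakly to some $\mu$. Then $\int|u|\,d\mu\le M$. The function $\min(u,T)$ is continuous and bounded above, so

$$\int\min(u,T)\,d\mu\ge\limsup\,(-A_T/n)\ge-K\psi(T).$$

It follows that $\int u\,d\mu\ge0$. So the support of $\mu$ contains a point $(W^*,s^*)$ with $s^*\ge0$, and this point has property i.

By continuity, for each $N$ and $\varepsilon'>0$ there is $c'>0$ such that, for large $n$, at least $c'n$ classes satisfy

$$W_j\{\psi(u_j+r)-\psi(u_j)\}\le W^*\{\psi(s^*+r)-\psi(s^*)\}+\varepsilon'\quad\text{for all }|r|\le N. \tag{12}$$

If $s^*$ were not a contact point, applying the displacements in (F1) to such classes would lower $S$ by a fixed amount. This contradicts $\delta_n\to0$. So $s^*$ is a contact point, and

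$$e(r):=\psi(s^*+r)-\psi(s^*)+a(s^*)r\ge0,\qquad e(0)=0.$$

*Step 3: every displacement can be split cheaply.* Let $\Gamma$ be the set of $h$ that, for each $\varepsilon>0$, can be written as a finite sum $\sum_ir_i$ with $\sum_ie(r_i)<\varepsilon$. This set is closed under addition. It is also topologically closed, since one can append a small summand. We claim that $\Gamma=\mathbb R$.

If $\psi$ is differentiable, then $e(r)=o(|r|)$, and it suffices to split $h$ into many equal parts.

Otherwise, let $y<0$ be a contact point. The envelope coincides with its tangent at $s^*$ on a maximal interval, with endpoints $-\infty\le p\le s^*\le q<\infty$. First we find a negative element of $\Gamma$.

- If $-\infty<p<s^*$, then $e(p-s^*)=0$ by (F2).
- If $p=-\infty$, then $e(y-s^*)=0$.
- If $p=s^*$, differentiability at $s^*$ shows that $\bar\psi$ is not affine on any interval $(s^*-\tau,s^*)$. By (F2) there are contact points $p_k\uparrow s^*$, and they satisfy $e(p_k-s^*)=o(s^*-p_k)$. Taking $\lfloor1/(s^*-p_k)\rfloor$ copies of $p_k-s^*$ and one small remainder shows that $-1\in\Gamma$.

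Next, $q-s^*\in\Gamma$ by (F2), and we claim that also $s^*-q\in\Gamma$. This is clear if $q=s^*$. Otherwise, apply (F4) to $q-s^*$ and a negative element of $\Gamma$, omit one copy of $q-s^*$, and use that $\Gamma$ is closed.

The envelope is differentiable at $q$. As above, there are contact points $q_k\downarrow q$ with $e(q_k-s^*)=o(q_k-q)$. Given $h>0$, put $N_k=\lfloor h/(q_k-q)\rfloor$ and write

$$h=N_k(q_k-s^*)+N_k(s^*-q)+\tau_k,\qquad\tau_k\to0.$$

The middle term lies in $\Gamma$, and $N_ke(q_k-s^*)+e(\tau_k)\to0$. So $\Gamma$ contains $[0,\infty)$ as well as a negative number, and hence $\Gamma=\mathbb R$.

*Step 4: uniformity.* Fix $\varepsilon>0$. A representation of $h$ with $\sum_ie(r_i)<\varepsilon$ yields one for all nearby values, by appending a summand. By compactness there is $N$ such that every $h\in[-1,1]$ has such a representation with at most $N$ summands, all in $[-N,N]$.

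Splitting a general $-h$ into $\lceil|h|\rceil$ equal parts, we obtain at most $N(1+|h|)$ summands with $\sum_ie(r_i)\le\varepsilon(1+|h|)$. Apply them to distinct classes satisfying (12) with $\varepsilon'=\varepsilon/N$. For $|h|\le c'n/(2N)$ and large $n$ there are enough such classes, even after excluding two. The increase in $S$ is at most $\lambda h+(W^*+1)\varepsilon(1+|h|)$. Renaming $\varepsilon$ proves ii. ∎

**Proof of Theorem 3.1, sufficiency.** It is enough to show that every admissible sequence has a subsequence along which the conclusion holds. Take $W_j=nw_j$ and the subsequence of Lemma A.1, and keep the notation $J$, $B_0$ of its proof. Near-optimality shows that for each $\varepsilon>0$ and large $n$,

$$W_j\{\psi(u_j+h)-\psi(u_j)\}+\lambda h\ge-2\varepsilon(1+|h|)\quad\text{for all }j\text{ and }|h|\le cn. \tag{13}$$

Let $b=0$ for part i, and let $b\ge0$ be arbitrary for part ii. Fix $\rho>1$ and $B\ge b$. The function $\log a$ is uniformly continuous on $[-b,\infty)$. So there is $h_0>0$ such that two points of this half-line at which $a$ differs by a factor of at least $\rho$ are at least $h_0$ apart. We show that for large $n$,

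$$W_j\,a(\max(u_j,-b))\le\rho^2\lambda\quad\text{whenever }u_j\ge-B, \tag{14}$$

$$W_j\,a(u_j)\ge\rho^{-2}\lambda\quad\text{whenever }u_j\ge-b. \tag{15}$$

*Proof of (14).* Suppose that it fails for $j$. Put $\alpha=\rho\lambda/W_j$, and let $v$ be the largest point with $a(v)=\alpha$. This is a contact point, and $h=v-u_j\ge h_0$.

As $v\to\infty$ we have $va(v)\le2\bar\psi(v/2)\to0$. Since $\alpha\ge\lambda/n$, it follows that $h\le v+B=o(n)$, uniformly in $j$. By convexity,

$$\psi(v)-\psi(u_j)\le\bar\psi(v)-\bar\psi(u_j)\le-\alpha h.$$

The left side of (13) is therefore at most $-(\rho-1)\lambda h$. For small $\varepsilon$ this is a contradiction.

*Proof of (15).* We first find constants $h_1>0$ and $B'$ such that each $u\ge-b$ has a point $v\in[-B',u-h_1]$ with

$$\psi(v)\le\bar\psi(u)+\rho a(u)(u-v). \tag{16}$$

If $\rho a(u)<a(0)$, take the largest $v$ with $a(v)=\rho a(u)$. It is a contact point in $[0,u-h_0]$, and (16) follows from convexity.

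The remaining values of $u$ form a compact set. For each of them, some $v<u$ satisfies (16) strictly. Otherwise the line through $(u,\bar\psi(u))$ with slope $-\rho a(u)$ would lie below $\psi$ everywhere, hence below $\bar\psi$, contradicting differentiability at $u$. The same $v$ works in a neighborhood of $u$, so compactness gives $h_1$ and $B'$.

Now suppose that (15) fails for $j$. Apply (16) to $u_j$ and put $h=v-u_j$. Then $h_1\le|h|=o(n)$ by Lemma A.1. The left side of (13) is at most $-(1-1/\rho)\lambda|h|$, which is again a contradiction for small $\varepsilon$.

*Conclusion for part i.* Choose $B\ge B_0$ so large that $\bar\psi(-B)\ge1+\max_{|u|\le B_0}\psi(u)$. If $u_j<-B$, exchanging its score with that of some $i\in J$ shows that $W_j\le W_i+\delta_n$.

Let $\hat c$ be a class with the largest score, so that $u_{\hat c}\ge0$. For $u_j\ge-B$, inequalities (14) and (15) give

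$$W_j\le\rho^2\lambda/a(u_{\hat c})\le\rho^4W_{\hat c}.$$

Thus $\max_jW_j\le\rho^4W_{\hat c}+\delta_n$. Since $\rho>1$ is arbitrary, part i follows.

*Conclusion for part ii.* We show that $W_ja(u_j)\to\lambda$ uniformly in $j$, which gives (8). Since $b$ is arbitrary in (14) and (15), it remains to treat sequences of indices with $u_j\to-\infty$.

If $\ell=\infty$, there are no such sequences. Indeed, move $u_j$ to $0$, and lower $\lceil|u_j|/B_0\rceil\le n/4+1$ scores in $J$ by at most $B_0$ each. The cost is $O(|u_j|)$, while the gain $W_j\{\psi(u_j)-\psi(0)\}$ is of larger order.

If $\ell<\infty$, take $h=\pm\min(1/2,c/M)\,|u_j|$ in (13). By (R2), $\psi(u_j+h)-\psi(u_j)=-\ell h+o(|h|)$. The two signs together give $\limsup|W_j\ell-\lambda|\le2\varepsilon$. Since $\varepsilon$ is arbitrary and $a(u_j)\to\ell$ by (F3), the claim follows. ∎

**Proof of Theorem 3.1, necessity.** For some fixed $\rho>1$ and every $\delta>0$, we construct an arbitrarily large $n$, weights $\mathbf W$ and scores $\mathbf u$ with the following properties.

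- The weights are bounded away from zero and have bounded mean, uniformly in $\delta$.
- $W_1=\rho W_2$.
- $S(\mathbf u)-\inf S\le\rho\delta$, both for $\mathbf W$ and for the vector obtained by exchanging $W_1$ and $W_2$.

The two probability vectors are at distance $2\log\rho$, so the loss is not many-class recovering. When the condition in part i fails, we also arrange that $W_j\le W_2$ for $j\ge3$. Every class is then suboptimal by a factor $\rho$ for one of the two vectors, so the loss is not many-class Fisher consistent either.

*Case 1: $\bar\psi$ has a smallest zero $\beta$ in $[0,\infty)$.* Let $S_K$ be the risk for the weights $(K,K,1,\dots,1)$, and let $v(K)=\inf S_K$. We find $K\ge1$ and arbitrarily large $n\ge3K$ with

$$v(2K)-v(K)<\delta. \tag{17}$$

This suffices, with $\rho=2$. Indeed, choose $\mathbf u$ with $S_{2K}(\mathbf u)<v(K)+\delta$. The risks for $(2K,K,1,\dots,1)$ and $(K,2K,1,\dots,1)$ lie between $S_K$ and $S_{2K}$, and their mean weight is at most $2$.

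Relabeling so that classes 1 and 2 have the smallest losses shows that

$$v(2)\le(1+2/n)\,v(1). \tag{18}$$

If $\beta=0$, repeating a list from (F1) gives $v(1)<n\delta/2$ for arbitrarily large $n$. So (17) holds with $K=1$.

If $\beta>0$, then $\psi(\beta)=0$ by (F2), and $\psi(u)\ge\{\bar\psi(0)/\beta\}u^-$. As in Step 1 of Lemma A.1, for $n\ge6$ any $\mathbf u$ with $S_1(\mathbf u)\le v(1)+1$ has three scores in a fixed bounded interval. Label them 1, 2 and 3. Move the first two to $\beta$ and compensate with the third. This gives $v(K)\le v(1)+D$, with $D$ independent of $n$ and $K$. Hence (17) holds for some $K=2^i$ with $0\le i\le D/\delta+1$.

*Case 2: $\bar\psi>0$.* Failure of the stated condition gives $\rho>1$ and, for each $\delta$, points $s\le t\le s+\delta$ with

$$a_-(s)\ge\rho^2a_+(t).$$

If the condition in part i fails, we can take $s\ge0$. Otherwise $s=t$ is a fixed negative point at which $\bar\psi$ is not differentiable.

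Put $\alpha=\rho a_+(t)$, $W_1=\rho/\alpha$ and $W_2=1/\alpha$. Since $a_+(t)<\alpha<a_-(s)$, the minimizers of $\bar\psi(u)+\alpha u$ lie in $[s,t]$. By (F2), one of them is a contact point $z$.

Define the gap

$$E_W(u)=W\psi(u)+u-\inf_{u'}\{W\psi(u')+u'\}.$$

Since scores sum to zero,

$$S(\mathbf u)-\inf S\le\sum_jE_{W_j}(u_j). \tag{19}$$

We have $E_{W_2}(z)=0$. The infimum defining $E_{W_1}$ is at least $W_1\bar\psi(t)+t$, and $\psi(z)\le\bar\psi(t)+\alpha(t-z)$. Therefore $E_{W_1}(z)\le(\rho-1)\delta$.

We now construct a near-minimizer with $u_1=u_2=z$. Exchanging $W_1$ and $W_2$ then leaves its excess risk unchanged.

*Case 2a: there is a contact point $y<0$.* Give $y$ the weight $1/a_-(y)$, so that its gap is zero. Choose a second contact point $q$ with zero gap as follows.

- If $s\ge0$, let $q\ge0$ be the largest minimizer of $\bar\psi(u)+a_-(0)u$, with weight $1/a_-(0)$. The weights of $y$ and $q$ are then at most $W_2$.
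- If $s<0$, let $q$ be any positive contact point, with weight $1/a_-(q)$. One exists by (F2) and (F3).

In both cases $y$, $q$ and their weights do not depend on $\delta$.

By (F4), we can combine at least two copies of $z$ with copies of $y$ (if $z>0$) or of $q$ (if $z<0$) so that the sum is arbitrarily small. If $z=0$, two copies of $z$ suffice. Give one copy of $z$ the weight $W_1$ and the other copies the weight $W_2$.

Next append copies of $y$ and $q$ with arbitrarily small sum, using (F4), or using copies of $q$ alone if $q=0$. Append so many that $n$ is as large as desired and the mean weight is bounded independently of $\delta$. Finally, perturb one copy of $q$ to make the total exactly zero. By continuity, its gap can be made less than $\delta$. By (19), the excess is at most $\rho\delta$.

*Case 2b: $\psi$ is differentiable.* Then $\bar\psi$ is differentiable, so $s\ge0$. Use the weights $(W_1,W_2,W_0,\dots,W_0)$, where $W_0=1/a(0)<W_2$. Keep $\delta$ fixed, let $n\to\infty$, and choose $\mathbf u$ with $S(\mathbf u)\le\inf S+1/n$.

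By (F1), $\inf S\le nW_0\bar\psi(0)+o(n)$. Hence $\sum_jE_{W_j}(u_j)=o(n)$. The functions $E_{W_1}$ and $E_{W_2}$ grow at least linearly in both directions, because $W_1,W_2>1/a(0)$. So $|u_1|+|u_2|=o(n)$.

Apply Lemma A.1. Its property i forces $W^*=W_0$ and $E_{W_0}(s^*)=0$, and therefore $\lambda=1$. Move $u_1$ and $u_2$ to $z$, and restore the constraint by property ii with $h=2z-u_1-u_2$. The increase in $S$ is at most

$$(\rho-1)\delta-E_{W_1}(u_1)-E_{W_2}(u_2)+\varepsilon(1+2|z|+|u_1|+|u_2|).$$

The gaps are non-negative and grow at least linearly. So for small $\varepsilon$, the last three terms total at most $\delta/2$, uniformly in $u_1,u_2$. For large $n$ the new scores have excess at most $\rho\delta$, and the mean weight tends to $W_0$.

By (R1) and (F3), Cases 2a and 2b exhaust Case 2. ∎

**Remark A.1** Inequality (18) holds for every non-negative loss, and gives $v(2)-v(1)\le2\psi(0)$. So one score vector has excess risk $O(1/n)$ under the normalizations of both $(2,1,1,\dots,1)$ and $(1,2,1,\dots,1)$. This shows that the tolerance in Definition 3.1 cannot be enlarged to $O(1/n)$ for any loss.
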